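# A Regret Lower Bound for Dual Averaging with Recomputed Low-Rank Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable variants of full-matrix ADAGRAD often use a proximal term equal to a multiple of the identity plus a positive semidefinite matrix of low rank. In ADA-LR and RADAGRAD this term is determined by the current matrix of gradient outer products and a random projection. We prove a regret lower bound for dual averaging with any proximal term determined by that matrix, the time and random bits, an exact truncated SVD included. The bound holds in dimension $p$ for ranks up to order $\sqrt p/\log p$, at least inverse-polynomial damping, polynomially long horizons and an adaptive adversary who sees only the predictions. Regret is measured against predictors along which the gradients are small, since these are where a full matrix helps. On a spectrum with $k$ large eigenvalues, every such method has regret $\Omega(\sqrt{kp})$, the rate of plain gradient descent. On the same sequences a frequent directions sketch of rank $2k$, which depends on the order of the gradients, has regret $O(\sqrt{p\log 2k})$. We also construct a recomputed proximal term which matches the lower bound up to a logarithmic factor when the $k$ eigenvalues are made larger.

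## 1 Introduction

Full-matrix ADAGRAD [5], or ADA-FULL, preconditions with the square root of $G_t=\sum_{i\le t}g_ig_i^\top$. Its cost has prompted many low-rank substitutes. Among the first were ADA-LR and RADAGRAD [9], which extract $\tau$ leading directions of $G_t$ by random projection. The analysis in [9] charges regret to the spectral error of this approximation. This suggests that better projections, power iterations or an exact SVD would bring such methods close to ADA-FULL whenever the spectrum decays.

We show that there is an obstruction which accuracy does not remove. All of these refinements compute the proximal term from a *snapshot* of $G_t$, without regard to how $G_t$ was reached. Informally, a low-rank snapshot method cannot safely slow down along a direction until its eigenvalue is comparable to the *sum* of the small eigenvalues. This remains true when that direction is easy to identify.

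Section 2 recalls in what sense ADA-FULL improves on gradient descent. Section 3.1 states the lower bound, for dual averaging against an adaptive adversary with $\tau$ below roughly $\sqrt p$. Section 3.2 gives upper bounds with and without history. In Section 4 we evaluate the bounds on spectra of low effective rank, where the two kinds of method can be a factor $p^{1/4}/\log p$ apart. We also give a counterexample to the regret bound stated for ADA-LR.

### 1.1 Related work

[10] use sketches within the online Newton step. [11] and [2] add the mass discarded by frequent directions back as a multiple of the identity, and [2] emphasize that this makes the sketch monotone. [6] bring this correction to ADAGRAD. [15] obtain dimension-free bounds for it under dual averaging, the strongest such guarantees known to us. Our upper bound with history is a routine use of these ideas.

The closest negative results concern either a particular algorithm or storage. [6] exhibit sequences on which the guarantee of an uncorrected sketch is $\Omega(T^{3/4})$. [14] exploit a non-monotone preconditioner to defeat ADAM. [7] bound the space needed to approximate $G_T$. [13] separate linear sketches from Oja's rule in streaming PCA, and [8, 3] attack small linear sketches adaptively. In our setting the learner may store $G_t$ exactly and compute without limit. We know of no earlier regret lower bound for this class. The proof borrows Loewner's two-by-two test for matrix monotonicity (see [1]) and Klein's trace inequality.

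**Frequent directions.** This sketch [7] keeps a matrix $\bar G_t$ of rank below $\tau$. It adds $g_tg_t^\top$ and then lowers each nonzero eigenvalue by the $\tau$th largest eigenvalue, $d_t$. The corrected sketch is $\bar G_t+(d_1+\dots+d_t)I$. It is not a function of $G_t$.

### 1.2 Problem setting

Let $\mathcal K\subseteq\mathbb R^p$ be a closed convex set containing the unit ball, for example $\mathbb R^p$. In round $t$ the learner predicts $\beta_t$. The adversary sees it and chooses $g_t$, and the loss is $\langle g_t,\beta_t\rangle$. With $\theta_t=\sum_{i\le t}g_i$, dual averaging predicts

$$\beta_{t+1}=\beta(\theta_t,H_t),\qquad \beta(\theta,H)=\arg\min_{\beta\in\mathcal K}\ \langle\theta,\beta\rangle+\tfrac12\beta^\top H\beta. \tag{1}$$

The step size is absorbed into $H_t$. The regret analyses of [9] and [15] are both built on this update.

A **snapshot rule of rank $\tau$** is a measurable map giving

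$$H_t=\mathcal H(G_t,t,\omega)=\rho I+S,\qquad \rho>0,\quad S\succeq0,\quad \operatorname{rank}S\le\tau .$$

Both $\rho$ and $S$ may depend on all three arguments. The seed $\omega$ is hidden from the adversary and may contain fresh random bits for every round. The class includes the proximal term $\delta I+\tilde G_t^{1/2}$ analysed for ADA-LR, the corrected term of RADAGRAD with $\delta\ge1$, and damped Nyström or truncated SVD approximations.

Fix $\lambda_1\ge\dots\ge\lambda_p\ge1$. A sequence is *admissible* if $\|g_t\|\le1$ for all $t$ and the $j$th largest eigenvalue of $G_T$ is at most $\lambda_j$ for all $j$. The learner may know $\lambda$ and $T$. We study

$$R_\kappa(T)=\sum_{t=1}^T\langle g_t,\beta_t\rangle-\min\{\langle\theta_T,u\rangle:\ \|u\|\le1,\ u^\top G_Tu\le\kappa\}.$$

## 2 Full matrices in high dimensions

The following known bounds explain the role of $\kappa$. They follow from Lemma 9 and the inequality $u^\top G^{1/2}u\le(u^\top Gu)^{1/2}$ for $\|u\|\le1$.

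**Proposition 1.** *On admissible sequences, with $\eta$ tuned, gradient descent ($H_t=I/\eta$) and ADA-FULL ($H_t=(I+G_t^{1/2})/\eta$) satisfy respectively*

$$R_\infty(T)\le\Big(\sum_j\lambda_j\Big)^{1/2},\qquad R_\kappa(T)\le\Big(2(1+\sqrt\kappa)\sum_j\sqrt{\lambda_j}\Big)^{1/2}.$$

The first bound is never larger than $\sum_j\sqrt{\lambda_j}$. A guarantee of the form $\|u\|\operatorname{tr}(G_T^{1/2})$, as in [9], therefore requires no matrix at all. This is observed in [4]. The advantage of ADA-FULL appears when $\kappa$ is small, and we ask how much of it a low-rank method can keep.

## 3 Approximating ADA-FULL from a snapshot

### 3.1 A lower bound

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $B\ge\max(p,\lambda_1)$ and $T\ge B^{C_0}$, and let $\tau\ge1$ and $n$ be integers with $C_0(\tau\log B)^2\le n\le p$. Run (1) with any snapshot rule of rank $\tau$ which has $\rho\ge1/B$. Then there is an adversary who observes only the predictions, always produces an admissible sequence, and forces*

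$$\mathbb E\,R_{\lambda_n}(T)\ \ge\ c_0\Big(\sum_{j\le n}\min\{\lambda_j,\ n\lambda_n\}\Big)^{1/2}.$$

This is the bound for gradient descent on the first $n$ eigenvalues, each capped at $n\lambda_n$. The proof (Sections A.1 and A.2) has three steps.

1. Low regret forces the proximal term to be nearly increasing on average, even along directions chosen after inspecting it.
2. A function of $G_t$ cannot tell which rank-one term arrived last. We make this precise with a Fourier inequality. It implies that a nearly increasing low-rank rule responds to a new random direction no more strongly, up to a constant, than a scalar step size would.
3. Loewner's test turns this weak response in the small directions into a weak response in the large ones. The step size there remains large, and oscillating gradients exploit it.

### 3.2 Upper bounds with and without history

Let $1\le k\le p/2$, $\Delta=\sum_{j>k}\lambda_j$ and $\mu=\Delta/k$. Soft thresholding of eigenvalues is not monotone in the semidefinite order, but a scalar correction makes it so. Define

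$$A(G)=(G-\mu I)_++\operatorname{tr}\varphi(G)\,I,\qquad \varphi(x)=\int_0^x\min\{1,\mu^2/y^2\}\,dy. \tag{2}$$

**Proposition 3.** *On admissible sequences both of the following proximal terms are a multiple of the identity plus a positive semidefinite matrix of rank at most $2k$. With $\eta$ tuned:*

*(I) The snapshot rule $H_t=(\Delta I+A(G_t))/\eta$ has, for $\kappa\le\Delta$,*
$$R_\kappa(T)\le\sqrt{10\Delta\,(1+k\log(1+\lambda_1/\Delta))}.$$

*(II) If $A_t$ is the corrected frequent directions sketch with $\tau=2k$, then $H_t=(\mu I+A_t)/\eta$ has, for $\kappa\le\mu$,*
$$R_\kappa(T)\le\sqrt{6\Delta\,(1+\log(1+k\lambda_1/\Delta))}.$$

See Section A.3 for the proof.

## 4 Examples

### 4.1 Low effective rank

Taking $n=B=p$ in Theorem 2, together with Propositions 1 and 3, gives the separation.

**Corollary 4.** *Let $\lambda_1=\dots=\lambda_k=p$ and $\lambda_{k+1}=\dots=\lambda_p=1$. Suppose $2k\le\tau\le\sqrt{p/C_0}/\log p$ and $T\ge p^{C_0}$. Under (1), the worst-case expected value of $R_1(T)$ is as follows.*

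| Proximal term | Regret |
|---|---|
| Gradient descent | $O(\sqrt{kp})$ |
| Any snapshot rule of rank $\tau$ with $\rho\ge1/p$ | $\Omega(\sqrt{kp})$ |
| Corrected frequent directions of rank $2k$ | $O(\sqrt{p\log 2k})$ |
| ADA-FULL | $O(\sqrt p)$ |

For the largest $k$ the first two rates are about $p^{3/4}$ and the last two about $p^{1/2}$. On this spectrum the additive penalty in [9, Proposition 2] is $O(\tau^{3/4}p^{1/4})=O(p^{5/8})$. So no snapshot rule in the corollary stays within that penalty of the ADA-FULL bound of Proposition 1.

If the $k$ large eigenvalues are raised to $B\ge p$, the lower bound $\Omega(\sqrt{kp})$ persists under the conditions of Theorem 2. Rule (2) attains $O(\sqrt{kp\log(2B/p)})$, so the bound is tight up to this logarithm.

### 4.2 Polynomial decay

[9] consider $\lambda_j=\lambda_0j^{-\alpha}$. Fix $1<\alpha<2$ and $\lambda_0\ge p^\alpha$, let $\tau$ be even, and take the smallest $n$ allowed in Theorem 2. The terms with $j\le n^{(\alpha-1)/\alpha}$ all equal $n\lambda_n$. Snapshot rules therefore have regret $\Omega(\sqrt{\lambda_0}\,(\tau\log B)^{-(\alpha-1)^2/\alpha})$. Frequent directions achieves $O(\sqrt{\lambda_0\log\tau}\;\tau^{-(\alpha-1)/2})$. The second exponent is better throughout this range. At $\alpha=1.3$, the value simulated in [9], the exponents are about $0.07$ and $0.15$.

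### 4.3 The incremental update of ADA-LR

The pseudocode in [9] uses the step $\beta_{t+1}=\beta_t-\eta V(\Sigma^{1/2}+\delta I)^{-1}V^\top g_t$ in place of (1). Here $V$ spans the range of $G_t^2\Pi$, where $\Pi$ is the $p\times\tau$ projection. For this step, the bound of [9, Proposition 2] fails.

Fix $\Pi$ of rank $\tau<p$, and take $\eta=\delta=1$, $\beta_1=0$ and $T$ divisible by $4\tau$. Draw a uniformly random $\tau$-dimensional subspace and a unit vector $u$ orthogonal to it. Almost surely $\Pi^\top$ is injective on the subspace. For $T/2$ rounds, cycle through an orthonormal basis of the subspace, playing gradients $v,-v$. Each pair has nonnegative loss, and the iterates remain in the subspace.

Then use the loss $T^{-1/4}|\langle u,\beta\rangle-1|$ for $T/2$ rounds. The eigenvalue of $G_t$ along $u$ is at most $\sqrt T$, while those on the subspace equal $T/(2\tau)$. Hence $\|V^\top u\|=O(1/T)$ and $\langle u,\beta_t\rangle=o(1)$ throughout. The regret against the optimal predictor $u$ is at least $(\frac12-o(1))T^{3/4}$, whereas the stated bound is $O(\sqrt T)$.

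## 5 Discussion

In the regime of Corollary 4, improving the projection or the SVD cannot take a snapshot method beyond gradient descent. A sketch of the same rank which depends on the history comes within a logarithmic factor of the ADA-FULL bound.

The lower bound uses an adaptive adversary and many small gradients. It makes no claim about i.i.d. data, or about proximal terms of the form diagonal plus low rank. We also do not know whether $n\gtrsim(\tau\log B)^2$ can be relaxed to $n\gtrsim\tau$, and so we do not claim that the exponent in Section 4.2 is sharp.

## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.

[3] E. Cohen, U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[4] A. Cutkosky. Better full-matrix regret via parameter-free online learning. NeurIPS, 2020.

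[5] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[6] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: memory-efficient adaptive regularization with frequent directions. NeurIPS, 2023.

[7] M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.

[8] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

[9] G. Krummenacher, B. McWilliams, Y. Kilcher, J. Buhmann, N. Meinshausen. Scalable adaptive stochastic optimization using random projections. NIPS, 2016.

[10] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NIPS, 2016.

[11] L. Luo, C. Chen, Z. Zhang, W.-J. Li, T. Zhang. Robust frequent directions with application in online learning. JMLR, 2019.

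[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[13] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.

[14] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[15] S. Yang, Y. Wan, Y. Wang, L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792.

# Supplementary Information

## A Analysis

### A.1 Regret lower bound for snapshot rules

**Conventions.** $C$ denotes an absolute constant. $B^*$ and $M^*$ denote quantities bounded by absolute powers of $B$ and $M$. We first choose an integer $M$ of the order of a sufficiently large absolute power of $B$. We then choose $1/\gamma$ to be a sufficiently large absolute power of $M$. The constant $C_0$ is chosen last, so that in particular $T\ge\gamma^{-2}$ and $n$ is large. An error is *negligible* if its expected absolute value is at most $M^*\gamma^{1/16}$.

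Let $R^\circ$ be the supremum of $\mathbb ER_{\lambda_n}(T)$ over admissible adversaries. The sum in Theorem 2 is at most $B^2$, so we may assume $R^\circ\le B$. Put $R=\max(1,R^\circ)$. Since $u=0$ is a permitted predictor, the expected total loss is at most $R$ against every admissible adversary.

**Randomization.** Draw the following independently:

- a Haar orthogonal matrix $O$;
- a uniform integer $t_0\in[T/4,T/2]$;
- $N=\frac18I+\frac1{16p}W$, where $W$ is symmetric and its entries on and above the diagonal are independent with density $\chi^2$, for a fixed smooth $\chi\ge0$ supported in $[-1,1]$.

Then $\frac1{16}I\preceq N\preceq\frac3{16}I$. The density $\nu$ of $N$ is a product, so for symmetric $X$,

$$\|\sqrt\nu(\cdot+X)-\sqrt\nu\|_{L^2}\le B^*\|X\|,\qquad d_{TV}\big((N+X,t_0+s),(N,t_0)\big)\le B^*\|X\|+8s/T. \tag{3}$$

We describe all vectors in coordinates rotated by $O$. The rotated domain still contains the unit ball. The game is in *state* $(G,s)$ if $t_0+s$ rounds have passed and the outer product matrix is $G+O^\top NO$. The proximal term is then

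$$H(G,s)=O^\top\mathcal H(OGO^\top+N,\ t_0+s,\ \omega)\,O,\qquad P(G,s)=H(G,s)^{-1}.$$

We omit $s$ when it is zero. Call $G$ *feasible* if $0\preceq G\preceq\frac12\operatorname{diag}(\lambda)$. Each adversary below stops in a state whose matrix exceeds a feasible one by at most $I/4$, and then plays zeros. Its final outer product matrix is at most $\operatorname{diag}(\lambda)$. It is therefore admissible, and $e_n$ is a permitted predictor.

Define

$$Q(G)=R\,(H(G)+RI)^{-1},\qquad F(G)=\mathbb E\,Q(G).$$

The matrix $Q(G)$ lies in the compact set $\mathcal Q$ of matrices $aI-L$ with $0\preceq L\preceq aI\preceq I$ and $\operatorname{rank}L\le\tau$. Here $a=\|Q\|=R/(\rho+R)$. By Haar invariance, $F(VGV^\top)=VF(G)V^\top$ for every orthogonal $V$. Differentiating $\nu$ shows that the first two derivatives of $F$ are bounded by $B^*$ near the positive semidefinite cone.

We first record what low regret implies.

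**Lemma 5.**

*(I) Let $G^0\preceq\dots\preceq G^M$ be feasible and $Q_i=Q(G^i)$. Let $A_i$ be $M^2$-Lipschitz maps, in Frobenius norm, from $\mathcal Q$ to positive semidefinite matrices of trace at most 1. Then*
$$\sum_{i=1}^M\mathbb E\operatorname{tr}\big[A_i(Q_{i-1})(Q_i-Q_{i-1})\big]\le3.$$

*(II) For feasible $G$, $\ \mathbb E\|Q(G)\|\ge1/18$.*

*(III) If $2\Gamma$ is feasible, then $\int_1^2\operatorname{tr}(F(s\Gamma)\Gamma)\,ds\le3R^2$.*

**Random chains.** Let $m=\lceil n/2\rceil$, $\mathcal E=\operatorname{span}(e_{n-m+1},\dots,e_n)$ and $\sigma=\lambda_n/8$. For $j\le n-m$ put $\mu_j=\min(\lambda_j/8,\,c_1m\sigma)$, where the absolute constant $c_1\le1$ is fixed below. Since $n$ is large, $\mu_j\ge\sigma$. For $w$ uniform on the unit sphere of $\mathcal E$, let

$$X_0(w)=\sum_{j\le n-m}\mu_je_je_j^\top+m\sigma ww^\top,\qquad X_j(w)=X_0(w)+\sqrt{\mu_jm\sigma}\,(e_jw^\top+we_j^\top).$$

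These matrices are positive semidefinite. They have a common diagonal mean $\Gamma\preceq\frac18\operatorname{diag}(\lambda)$. For $X$ equal to any one of them, define

$$G^0=\Gamma,\qquad G^i=G^{i-1}+U_iX(w_i)/M .$$

The $w_i$ are independent copies of $w$, the $U_i$ are uniform on $[0,2]$, and all are independent of each other and of $(O,t_0,N,\omega)$. Write $\mathbb S[\cdot]=\sum_{i=1}^M\mathbb E[\cdot]$, where inside the brackets $(Q,Q',w)$ stands for $(Q_{i-1},Q_i,w_i)$.

By Hoeffding's inequality applied entrywise, with probability at least $1-M^{-10}$ we have $\|G^i-(1+i/M)\Gamma\|\le M^{-1/3}$ for all $i$. On this event the chain is feasible. A *test of size $b$* is a matrix $A(Q,w)\succeq0$ with trace at most $b$, such that $A/b$ is $B^*M$-Lipschitz in $Q$. Conditioning on the chain and using Lemma 5(I), every such test satisfies

$$\mathbb S[\operatorname{tr}A(Q'-Q)]\le4b. \tag{4}$$

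Let $\Phi_s$ be minus the derivative of $F$ at $s\Gamma$. For $y=y(w)$ of norm at most 1, Taylor's formula gives

$$\mathbb S[y^\top(Q-Q')y]=\int_1^2\mathbb E\,y^\top\Phi_s(X(w))\,y\ ds+O(B^*M^{-1/3}). \tag{5}$$

The next lemma is where the rank restriction does most of its work.

**Lemma 6.** *For the chain built from $X_0$, $\ \mathbb S[w^\top(Q-Q')w]\le C$, with $C$ independent of $c_1$.*

*Proof of Theorem 2.* Fix $j\le n-m$. Put $v=e_j$, $V=vw^\top+wv^\top$ and $y=(v-w)/\sqrt2$. Apply (4) and (5) to the chain built from $X_j$, with the test $yy^\top$. Terms odd in $w$ have mean zero, so

$$\int_1^2\mathbb E\Big[\tfrac12v^\top\Phi_s(X_0)v+\tfrac12w^\top\Phi_s(X_0)w-\sqrt{\mu_jm\sigma}\;v^\top\Phi_s(V)w\Big]ds\ge-5.$$

We have $\mathbb E\,v^\top\Phi_s(X_0)v=-\frac d{ds}F_{jj}(s\Gamma)$, whose integral is at most 1. The integral of the second term is at most $C$, by Lemma 6 and (5). Hence

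$$\sqrt{\mu_jm\sigma}\int_1^2\mathbb E\,v^\top\Phi_s(V)w\ ds\le C. \tag{6}$$

Let $\Omega=wv^\top-vw^\top$, so that $\Omega\Gamma-\Gamma\Omega=(\mu_j-\sigma)V$. Differentiating $F(e^{x\Omega}s\Gamma e^{-x\Omega})=e^{x\Omega}F(s\Gamma)e^{-x\Omega}$ at $x=0$ gives

$$s(\mu_j-\sigma)\,v^\top\Phi_s(V)w=w^\top F(s\Gamma)w-F_{jj}(s\Gamma).$$

By Lemma 5(II), $\mathbb E\,w^\top F(s\Gamma)w\ge\frac1{18}-\frac\tau m\ge\frac1{20}$. Divide the identity by $s$, average over $w$, integrate and use (6):

$$\int_1^2F_{jj}(s\Gamma)\,ds\ \ge\ \int_1^2\frac{F_{jj}(s\Gamma)}s\,ds\ \ge\ \frac{\log2}{20}-C\sqrt{\frac{\mu_j}{m\sigma}}\ \ge\ \frac1{40},$$

provided $c_1$ is small enough. Lemma 5(III) now gives

$$3R^2\ge\frac1{40}\sum_{j\le n-m}\mu_j\ge c\sum_{j\le n}\min\{\lambda_j,n\lambda_n\}$$

for an absolute $c>0$. The last sum is at least $n$. For large $C_0$ this forces $R>1$, so $R=R^\circ$. Some adversary attains at least $R^\circ/2$. □

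### A.2 Proofs of supporting results

Let $\Psi_H(\theta)$ be minus the minimum in (1). It is convex, vanishes at 0, and has gradient $-\beta(\theta,H)$. This gradient is $B$-Lipschitz because $H\succeq I/B$. For $\|\theta\|\le B^*$ we also have

$$\|\beta(\theta,H)-\beta(\theta,H')\|\le B^*\|P-P'\|^{1/2},\qquad P=H^{-1},\ P'=H'^{-1}. \tag{7}$$

To see this, let $h=H\beta$. The vector $r=-\theta-h$ is an outer normal to $\mathcal K$ at $\beta$. Since $\mathcal K$ contains the unit ball, $\|r\|\le\langle r,\beta\rangle\le\|\theta\|\|\beta\|$, and so $\|h\|\le B^*$. Monotonicity of normal cones gives $\langle h-h',Ph-P'h'\rangle\le0$. Thus $(h-h')^\top P(h-h')\le B^*\|P-P'\|$, and (7) follows from $\beta-\beta'=P(h-h')+(P-P')h'$.

**Growing the matrix.** To add $X\succeq0$ to $G$ without changing $\theta$, write $X=2\sum zz^\top$ using at most $p\lceil\|X\|\rceil$ vectors of norm at most 1. For each $z$, play $\xi z$ and then $-\xi z$, with a fresh uniform sign $\xi$. The intermediate proximal term $H'$ does not depend on $\xi$. The pair therefore has expected loss

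$$\tfrac12\langle z,\ \beta(\theta-z,H')-\beta(\theta+z,H')\rangle\ \ge\ 0. \tag{8}$$

By growing and then playing zeros, the adversary reaches any state $(G,0)$ with $G$ feasible at nonnegative expected loss.

We next show that a rule with low regret changes slowly.

**Lemma 7.** *If $G$ is feasible, $X\succeq0$, $s\ge0$ and $\zeta\ge\|X\|+(s+2p+1)/T$, then*
$$\mathbb E\|P(G+X,s)-P(G)\|^2\le B^*\zeta^{1/4}.$$

*Proof.* Since $\|P\|\le B$, we may assume that $\zeta$ is below a small constant. Fix indices $i,j$. Put $Y=X+\zeta e_je_j^\top$, $\ell=s+2p+1$ and $r=\lceil\zeta^{-3/4}\rceil$.

The adversary reaches state $(G,0)$ with $\theta=-e_i/B$. To do so it grows $G+O^\top NO-e_ie_i^\top/B^2$, plays $-e_i/B$ against the prediction 0, and waits. It then runs cycles $l=0,\dots,r$ of $\ell$ rounds each, so that cycle $l$ starts in state $(G+lY,l\ell)$. Let $y_l$ be the $j$th coordinate of the prediction at that moment, clipped to $[-1,1]$, and let $y_{-1}=0$. The adversary plays $\xi_l\sqrt\zeta\,e_j$, where $\xi_l$ is a sign with conditional mean $(y_l-y_{l-1})/2$. It then grows $X$ and waits for the cycle to end. For small $\zeta$ this fits within the horizon and the allowance $I/4$. By (8),

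$$R\ \ge\ \tfrac12\sqrt\zeta\ \mathbb E\sum_ly_l(y_l-y_{l-1})\ \ge\ \tfrac14\sqrt\zeta\ \mathbb E\sum_l(y_l-y_{l-1})^2 .$$

So some $l\ge1$ has $\mathbb E(y_l-y_{l-1})^2\le4R\zeta^{1/4}$.

The conditional means of the signs telescope. Hence $\mathbb E\|\theta+e_i/B\|^2\le Cr\zeta\le C\zeta^{1/4}$ at the start of each cycle. Since $\beta(-e_i/B,H)=Pe_i/B$, each $y_l$ differs from $P_{ji}(G+lY,l\ell)/B$ by at most $B^*\zeta^{1/4}$ in mean square. By (3), shifting cycles $l-1,l$ back to cycles $0,1$ costs $B^*r\zeta$ in total variation. Therefore

$$\mathbb E\,|P_{ji}(G+Y,\ell)-P_{ji}(G)|^2\le B^*\zeta^{1/4}.$$

Repeat the argument from the base point $G+X$, with $(0,0)$ in place of $(X,s)$, and shift time by $s$ using (3). This gives the same bound for $P_{ji}(G+Y,\ell)-P_{ji}(G+X,s)$. Combine the two bounds and sum over $i,j$. □

**Moving and reading.** A *move* consists of $\lceil B^3/\gamma\rceil$ sweeps, each of which plays $\pm\gamma e_1,\dots,\pm\gamma e_p$. By choosing the signs, the adversary makes $\theta$ follow any segment in the ball of radius $B^2$ to within $O(\gamma)$ in each coordinate. The signs do not affect the state.

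Consider a fixed schedule of at most $M^*$ moves and growth steps. Let $G$ be the matrix reached so far by growth alone, and suppose it is feasible. During a move the state is $(G+X,s)$, with $X$ and $s$ deterministic, $\|X\|\le M^*\gamma$ and $s\le M^*/\gamma$. By Lemma 7 and (7), the prediction is $\beta(\theta,H(G))$ up to negligible error. A move has $\sum\|g_t\|\le B^*$ and $\sum\|g_t\|^2\le B^*\gamma$. Its loss from $\theta$ to $\theta'$ is therefore

$$\Psi_{H(G)}(\theta)-\Psi_{H(G)}(\theta') \tag{9}$$

up to negligible error.

The adversary *reads* the proximal term by moving from 0 to each $-e_i/B$ in turn and back to 0. This has negligible loss and reveals the columns of $P(G)$ with negligible error. It thus yields an estimate $\hat Q$ of $Q(G)=I-(I+RP(G))^{-1}$ with negligible error. Taking a nearest point of $\mathcal Q$, we may assume $\hat Q\in\mathcal Q$.

*Proof of Lemma 5.* (I) At $G^{i-1}$ the adversary reads $\hat Q$. It draws $y$ with $\|y\|\le1$ and $\mathbb E\,yy^\top=A_i(\hat Q)$, and moves to $-R(I-\hat Q)y$. It then grows $G^i-G^{i-1}$ and moves back to 0. Let primes refer to $G^i$. By (8) and (9), up to negligible error the expected loss is at least

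$$\mathbb E[\Psi_{H'}(\theta)-\Psi_H(\theta)],\qquad\theta=-R(I-Q)y.$$

The vectors $b=Qy$ and $b'=Q'y$ lie in the unit ball, with $Hb=R(y-b)=-\theta$ and $H'b'=R(y-b')$. So $b$ is the minimizer for $H$, and $b'$ is a candidate for $H'$. This gives

$$\Psi_{H'}(\theta)-\Psi_H(\theta)\ge b'^\top Hb-\tfrac12b'^\top H'b'-\tfrac12b^\top Hb=\tfrac R2\big(y^\top(Q'-Q)y+\|b-b'\|^2\big).$$

Average over $y$, replace $A_i(\hat Q)$ by $A_i(Q)$ at negligible cost, and sum over $i$. The total expected loss is at most $R$, which proves (I).

(II) At $G$, reading gives $\rho=1/\|P\|$ well enough to estimate $x=\min(\rho,8R)$ with negligible error. Move to $-xe_n$. Up to negligible error, the learner's loss is at least $-x^2/(2\rho)\ge-x/2$ by (9), while $e_n$ has loss $-x$. Hence $\mathbb Ex\le4R$. With probability at least $1/2$ we then have $\rho<8R$, and so $\|Q\|\ge1/9$.

(III) From state $(\Gamma,0)$ with $\theta=0$, grow $\Gamma$ in $\lceil1/\gamma\rceil$ equal pieces. The vectors $z$ have norm at most $1/B$, so the constraint is inactive. Thus (8) equals $z^\top Pz\ge z^\top Qz/R$, evaluated at the current state. By (3), the total expected loss is at least $\frac1{2R}\int_1^2\operatorname{tr}(F(s\Gamma)\Gamma)\,ds-B^*\gamma$. It is also at most $R$. □

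The next lemma says that the increment of a function of $G$ cannot concentrate on the direction just added.

**Lemma 8.** *Let $w$ be uniform on the unit sphere of $\mathbb R^m$, and let $U$ be independent and uniform on $[0,2]$. Let $X(w)$ be a symmetric $p\times p$ matrix whose entries are quadratic forms in $w$. For every square-integrable map $h$ from symmetric $p\times p$ matrices to $\mathbb R^{m\times m}$,*

$$\mathbb E\int\|(h(x+UX)-h(x))\,w\|^2dx\ \le\ \frac Cm\,\mathbb E\int\|h(x+UX)-h(x)\|_F^2\,dx.$$

*Proof.* By Plancherel's theorem it suffices to treat one frequency $\xi$ and one row of $\hat h(\xi)$. Splitting into real and imaginary parts, we may take the row to be a real vector $c$. Put $\psi=\langle\xi,X(w)\rangle$. Then $\mathbb E_U|e^{iU\psi}-1|^2=2-\sin(2\psi)/\psi$, which lies between two positive absolute multiples of $\min(1,\psi^2)$. By Cauchy–Schwarz, the bound $\mathbb E\langle c,w\rangle^4\le3\|c\|^4/m^2$ and Lemma 11,

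$$\mathbb E[\langle c,w\rangle^2\min(1,\psi^2)]\le\frac{\sqrt3\,\|c\|^2}m\min(1,9\,\mathbb E\psi^2).$$

Lemma 11 and the Paley–Zygmund inequality give $\Pr(\psi^2\ge\frac12\mathbb E\psi^2)\ge1/324$. Hence $\min(1,9\,\mathbb E\psi^2)\le C\,\mathbb E\min(1,\psi^2)$. □

*Proof of Lemma 6.* Compress all matrices to $\mathcal E$, keeping the notation $Q=aI-L$. We still have $0\preceq L\preceq I$ and $\operatorname{rank}L\le\tau$. Put

$$\epsilon=1/M,\qquad J=L(L+\epsilon I)^{-1},\qquad\bar J=I-J,\qquad Z=L'-L.$$

Then $\operatorname{tr}J\le\tau$, $\operatorname{tr}\bar JL\le\epsilon\tau$ and $\operatorname{tr}\bar J\ge m/2\ge\tau$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, so all the tests below have the required regularity. Since $\mathbb S[a-a']\le1$ by telescoping, it suffices to bound $\mathbb S[w^\top Zw]$.

*Step 1: tests for $L$.* As $L'\succeq0$,
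$$(a-a')\operatorname{tr}\bar J\le\operatorname{tr}\bar J(Q-Q')+\epsilon\tau.$$
Given a test $A$ of size $b$, let $f=\operatorname{tr}A/b\in[0,1]$. Apply (4) to the test $\frac2mI-f\bar J/\operatorname{tr}\bar J$, which has size 2. Since $\mathbb S[\operatorname{tr}(Q-Q')]\le m$, we obtain $\mathbb S[f(a-a')]\le8+2+1$. Now $-Z=Q'-Q+(a-a')I$, and so

$$\mathbb S[-\operatorname{tr}AZ]\le15\,b. \tag{10}$$

*Step 2: splitting $w$.* Let $u=Jw$ and $z=\bar Jw$. Then $\|u-z\|\le1$ and $ww^\top=2uu^\top+2zz^\top-(u-z)(u-z)^\top$. By (10),

$$\mathbb S[w^\top Zw]\le15+2\,\mathbb S[u^\top Zu]+2\,\mathbb S[z^\top Zz]. \tag{11}$$

The vector $w$ is independent of $L$. Set $q=C\tau(\log M)/m$. The spherical tail bound, applied to each of the at most $\tau$ eigenvectors in the range of $L$, shows that $\|u\|^2\le w^\top Jw\le q$ except with probability $M^{-10}$. The exceptional events contribute at most 1 to each sum below. The hypothesis on $n$ gives

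$$q\,\tau\log M\le C. \tag{12}$$

*Step 3: the component $u$.* By Cauchy–Schwarz, $uu^\top\preceq(w^\top Jw)J$. Apply (10) to the positive part of $qJ-uu^\top$, a test of size $q\tau$:

$$\mathbb S[u^\top Zu]\le q\,\mathbb S[\operatorname{tr}JZ]+15q\tau+1.$$

Moreover $\operatorname{tr}JZ=\operatorname{tr}Z-\operatorname{tr}\bar JL'+\operatorname{tr}\bar JL\le\operatorname{tr}Z+\epsilon\tau$. Telescoping gives $\mathbb S[\operatorname{tr}JZ]\le2\tau$. Hence $\mathbb S[u^\top Zu]\le C$.

*Step 4: the component $z$.* Let $Y=(L+\epsilon I)^{1/2}$ and $D=Y'-Y$. We have $z^\top Zz\le\|Y'z\|^2$ and $Y'z=Yz+Dw-Du$. Also $\|Yz\|^2=\epsilon^2\|Y^{-1}w\|^2\le\epsilon$. Therefore

$$\mathbb S[z^\top Zz]\le4+3\,\mathbb S\|Dw\|^2+3q\,\mathbb S\|D\|_F^2. \tag{13}$$

Condition on $(O,t_0,\omega,G^{i-1})$. Let $Y(x)$ be the value of $Y$ when $N=x$, set to zero where it is undefined. Then $Y'=Y(N+U_iOX_0(w)O^\top/M)$. On the sphere, the entries of $X_0(w)$ are quadratic forms in $w$. Apply Lemma 8 to $h(x)=\sqrt{\nu(x)}\,Y(x)$. By (3), the increment of $h$ differs from $\sqrt\nu$ times the increment of $Y$ by at most $B^*/M$ in $L^2$. Summing over $i$,

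$$\mathbb S\|Dw\|^2\le\frac Cm\,\mathbb S\|D\|_F^2+B^*/M. \tag{14}$$

It remains to bound $\mathbb S\|D\|_F^2$. Let $\phi(x)=(x+\epsilon)\log(1+x/\epsilon)-x$. The inequality $\log r\ge2(1-r^{-1/2})$ gives, for $x,y\ge0$,

$$\big(\sqrt{y+\epsilon}-\sqrt{x+\epsilon}\big)^2\le\phi(y)-\phi(x)-(y-x)\log(1+x/\epsilon).$$

As in Klein's inequality, sum this over the eigenvalues $x$ of $L$ and $y$ of $L'$, weighted by the squared inner products of their eigenvectors:

$$\|D\|_F^2\le\operatorname{tr}\phi(L')-\operatorname{tr}\phi(L)-\operatorname{tr}[\log(I+L/\epsilon)Z].$$

The first two terms telescope, and $0\le\operatorname{tr}\phi(L)\le2\tau\log(1+M)$. The matrix $\log(I+L/\epsilon)$ is a test of size $\tau\log(1+M)$. So (10) gives $\mathbb S\|D\|_F^2\le17\tau\log(1+M)$. By (12)–(14), $\mathbb S[z^\top Zz]\le C$, and (11) completes the proof. □

### A.3 Regret upper bounds

*Proof of Proposition 3.* Suppose that $A_t$ is nondecreasing with $G_t\preceq A_t\preceq G_t+\varepsilon I$, and that $H_t=(\delta I+A_t)/\eta$ with $\delta\ge1$. The numbers $x_t=g_t^\top(\delta I+G_{t-1})^{-1}g_t$ are at most 1. Hence
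$$\sum_tx_t\le2\sum_t\log(1+x_t)=2\log\det(I+G_T/\delta).$$
Lemma 9 then gives

$$R_\kappa(T)\le\frac{\delta+\varepsilon+\kappa}{2\eta}+\eta\Big(k\log(1+\lambda_1/\delta)+\frac\Delta\delta\Big). \tag{15}$$

Part (II) follows from Lemma 10 with $\delta=\varepsilon=\mu\ge1$.

For (I), at most $2k$ eigenvalues of $G_t$ exceed $\mu$, which gives the rank bound. Since $\varphi(x)\le\min(x,2\mu)$, we have $\operatorname{tr}\varphi(G_t)\le3\Delta$. With $h(x)=\min(x,\mu)$,
$$A(G)-G=\operatorname{tr}\varphi(G)\,I-h(G).$$
This vanishes at $G=0$. If it is nondecreasing, then (15) applies with $\delta=\Delta$ and $\varepsilon=3\Delta$, proving (I).

Let $c(x)=\min(1,\mu/x)$. Checking the three possible positions of $x,y\ge0$ relative to $\mu$ shows that $|h(x)-h(y)|\le c(x)c(y)|x-y|$. Let $G'=G+gg^\top$. Expanding in the eigenvectors of $G'$ on the left and those of $G$ on the right gives

$$\|h(G')-h(G)\|_F\le\|c(G')g\|\,\|c(G)g\|.$$

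Apply this to ever finer subdivisions of the segment from $G$ to $G'$. Since $\varphi'=c^2$, the limit is

$$\|h(G')-h(G)\|_F\le\int_0^1\|c(G+sgg^\top)g\|^2ds=\operatorname{tr}\varphi(G')-\operatorname{tr}\varphi(G).$$

Thus $A(G')-G'\succeq A(G)-G$. □

## B Supporting Results

**Lemma 9** (Proposition 2 and Lemmas 9–10 of [5]). *If $0\prec H_0\preceq H_1\preceq\cdots$, then (1) satisfies, for every $u\in\mathcal K$,*
$$\sum_t\langle g_t,\beta_t-u\rangle\le\tfrac12u^\top H_Tu+\tfrac12\sum_tg_t^\top H_{t-1}^{-1}g_t.$$
*If $\|g_t\|\le1$ for all $t$, then $\sum_tg_t^\top(I+G_{t-1}^{1/2})^{-1}g_t\le2\operatorname{tr}(G_T^{1/2})$.*

**Lemma 10** ([7, 2]; see also [6]). *The corrected frequent directions sketch $A_t$ is nondecreasing. For every $k<\tau$ and $t\le T$,*
$$G_t\preceq A_t\preceq G_t+\frac{\sum_{j>k}\lambda_j(G_T)}{\tau-k}\,I.$$

**Lemma 11** (Gaussian hypercontractivity, see [12]). *A quadratic form $\psi$ in a standard Gaussian vector satisfies $\mathbb E\psi^4\le81(\mathbb E\psi^2)^2$.*

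The same bound holds on the unit sphere, because the length and direction of a Gaussian vector $g$ are independent and $\mathbb E\|g\|^8\ge(\mathbb E\|g\|^4)^2$.
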